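# A short proof of the Murat–Paschos bounds for probabilistic vertex covering

Claude

*Autonomous unpublished manuscript*

## Résumé

Les sommets d'un graphe sont présents indépendamment les uns des autres, et une couverture choisie à l'avance doit être adaptée au sous-graphe présent. Nous déduisons de deux inclusions ensemblistes les bornes de Murat et Paschos sur la taille moyenne du résultat. La preuve vaut pour toute stratégie qui renvoie une couverture contenue dans la couverture initiale et ne garde aucun sommet isolé du sous-graphe présent.

**Mots-clés :** optimisation a priori, couverture de sommets, complexité

## Abstract

The vertices of a graph are present independently of one another, and a vertex cover chosen in advance must be adapted to the present subgraph. Murat and Paschos determined the expected size of the result for two modification strategies and bounded it for a third, greedy one. We derive their bounds from two set inclusions, without analysing the course of the greedy algorithm. The proof applies to every strategy that returns a cover contained in the initial one and keeps no isolated vertex of the present subgraph. The formulas and NP-hardness results for the first two strategies are also reproved.

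**Keywords:** a priori optimization, vertex covering, computational complexity

## 1 Introduction

A set of vertices of a graph $G=(V,E)$ is a *vertex cover* if it meets every edge. It is *minimal* if none of its proper subsets is a vertex cover. Finding a cover of smallest size, the problem VC, is NP-hard [3].

In the probabilistic version, each vertex $v$ belongs to a random set $I$ of *present* vertices with probability $p_v$, independently of the others. A cover $C$ of $G$, the *a priori solution*, is chosen before $I$ is known. A *modification strategy* $M$ then turns $C$ into a cover $C_I^M$ of the induced subgraph $G[I]$. For fixed $M$, the problem PVC($M$) asks for a cover $C$ minimizing the *functional*

$$E(G_C^M)=\mathbb E\,|C_I^M|.$$

The a priori framework comes from Jaillet [2] and from Bertsimas, Jaillet and Odoni [1]. Murat and Paschos [4] applied it to vertex covering under three strategies, M1, M2 and M3. They later gave general conditions under which such functionals can be computed in polynomial time [6]. All comparisons below refer to the report [4]; its journal version [5] was not consulted.

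The principal argument of [4] leads to its theorem 3, which bounds the functional of M3. For each vertex, the subgraphs containing it are divided into four classes, and the probabilities of keeping and of losing the vertex are expanded. This gives an exact expression with a remainder that depends on the order of the greedy deletions. The remainder is then estimated, and a separate computation for M2 supplies the upper bound.

The proof given here needs neither the four classes, nor the exact expression, nor the estimate of the remainder. We place the output between two sets that do not depend on the strategy, and a single formula gives the expected size of both. The same proof therefore covers a whole class of strategies. The complete argument consists of section 2 and section 5.1.

Two ingredients are shared with [4]. One is linearity of expectation. The other is the observation that isolated vertices are discarded, while vertices with a present neighbor outside $C$ are kept; it occurs inside the case analysis of proposition 2 of [4]. The point of this note is that these ingredients suffice. Theorems 1, 2 and 3 below recover the theorems of [4] bearing the same numbers. The only outside result used is the NP-hardness of VC.

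Throughout, $\Gamma(v)$ is the neighborhood of $v$ in $G$, $\Delta$ is the maximum degree and $n=|V|$. For a cover $C$, put $\bar C=V\setminus C$ and $\tau=|C|$. If $C\ne\emptyset$, put $\delta_C=\min_{v\in C}|\Gamma(v)|$. Empty products equal 1, and so does $0^0$. In complexity statements, probabilities are rational.

## 2 The three strategies and a preliminary result

### 2.1 Description of the strategies

The strategies of [4] act as follows.

- **M1** returns $C\cap I$.
- **M2** returns $C\cap I$ without the isolated vertices of $G[I]$.
- **M3** starts from the output of M2 and scans it by increasing degree. It deletes the scanned vertex if all its neighbors in $G[I]$ are in the current set.

Call a strategy *pruning* if its output is always a cover of $G[I]$ that lies in $C\cap I$ and contains no isolated vertex of $G[I]$.

Both M2 and M3 are pruning. Indeed, $C\cap I$ covers $G[I]$, and deleting a vertex whose neighbors (if any) all remain in the cover leaves every edge covered. This is the only fact about M3 used in theorem 3.

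### 2.2 One expectation and two inclusions

Fix a cover $C$. For $A\subseteq V$, define the random set

$$T_A=\{v\in C\cap I:\ v\text{ has a neighbor in }A\cap I\}.$$

**Proposition 1.** *For every $A\subseteq V$,*

$$\mathbb E\,|T_A|=\sum_{v\in C}p_v\Big(1-\prod_{u\in\Gamma(v)\cap A}(1-p_u)\Big).\tag{1}$$

*For every pruning strategy $M$ and every $I\subseteq V$,*

$$T_{\bar C}\ \subseteq\ C_I^M\ \subseteq\ T_V.\tag{2}$$

**Proof.** A vertex $v\in C$ lies in $T_A$ exactly when $v$ is present and the vertices of $\Gamma(v)\cap A$ are not all absent. These two events are independent, since $v\notin\Gamma(v)$. Multiplying their probabilities and summing over $v$ gives (1).

A vertex $v\in T_{\bar C}$ lies on an edge $uv$ of $G[I]$ with $u\notin C$. The set $C_I^M\subseteq C$ covers this edge, so it contains $v$. Finally, every vertex of $C_I^M$ lies in $C\cap I$ and has a present neighbor, so it belongs to $T_V$. ∎

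## 3 The complexity of PVC(M1)

**Theorem 1.** *For every cover $C$, we have $E(G_C^{M1})=\sum_{v\in C}p_v$. The optimal a priori solutions are thus the minimum-weight covers for the weights $p_v$. If all probabilities equal $p$, the functional is $p\tau$, and for $p>0$ the optimal solutions are the minimum covers. The problem PVC(M1) is NP-hard.*

**Proof.** By linearity, $\mathbb E\,|C\cap I|=\sum_{v\in C}p_v$. For identical positive probabilities, minimizing this sum is VC. ∎

## 4 The complexity of PVC(M2)

**Theorem 2.** *For every cover $C$,*

$$E(G_C^{M2})=\sum_{v\in C}w_v,\qquad\text{where}\quad w_v=p_v\Big(1-\prod_{u\in\Gamma(v)}(1-p_u)\Big).$$

*The optimal a priori solutions are the minimum-weight covers for the weights $w_v$. The problem PVC(M2) is NP-hard.*

**Proof.** The output of M2 is $T_V$, so (1) gives the formula. The weights do not depend on $C$, which gives the description of the optimal solutions. Given an instance of VC, discard its isolated vertices and set all probabilities to 1. Every weight is then 1, so PVC(M2) solves that instance. ∎

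The functionals of theorems 1 and 2 can be evaluated in polynomial time. The decision versions of both problems therefore belong to NP.

## 5 The functional and the complexity of PVC(M3)

### 5.1 Bounds for the functional

**Theorem 3.** *Let $C$ be any cover of $G$, and let $M$ be M3 or any other pruning strategy. Then*

$$\sum_{v\in C}p_v\Big(1-\prod_{u\in\Gamma(v)\cap\bar C}(1-p_u)\Big)\ \le\ E(G_C^M)\ \le\ \sum_{v\in C}p_v\Big(1-\prod_{u\in\Gamma(v)}(1-p_u)\Big).\tag{3}$$

*Both bounds are attained if $G$ is bipartite and $C$ is one of its color classes.*

*If $C\neq\emptyset$ and all probabilities equal $p$, then*

$$p^2\tau'\ \le\ E(G_C^M)\ \le\ p\Big(\tau-\max\big\{\tau(1-p)^\Delta,\ (1-p)^{\delta_C}\big\}\Big),\tag{4}$$

*where $\tau'$ counts the vertices of $C$ with a neighbor in $\bar C$. If $C$ is minimal, then $\tau'=\tau$, and the lower bound is $p^2\tau$.*

**Proof.** Take expected sizes in (2) and apply (1). This gives (3). If $C$ is a color class of a bipartite graph, then $\Gamma(v)\subseteq\bar C$ for all $v\in C$, so the two sums in (3) are the same.

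Now let all probabilities equal $p$. The left sum in (3) has $\tau'$ terms that are at least $p(1-(1-p))=p^2$, and its other terms vanish. The right sum equals

$$p\Big(\tau-\sum_{v\in C}(1-p)^{|\Gamma(v)|}\Big).$$

Each of these $\tau$ powers is at least $(1-p)^\Delta\ge0$, and one of them is $(1-p)^{\delta_C}$. This proves (4).

Finally, if $v\in C$ has no neighbor in $\bar C$, then $C\setminus\{v\}$ is a cover. Hence $\tau'=\tau$ when $C$ is minimal. ∎

In [4], minimality of $C$ is invoked in the proof of the bound $p^2\tau$, although the statement does not mention it. The assumption cannot be dropped. If $G$ is a single edge, $C=V$ and $p>0$, then $E(G_C^{M3})=p^2<2p^2=p^2\tau$.

### 5.2 On the sharpness of the bounds

The inclusions (2) also give a converse to the statement on bipartite graphs.

**Proposition 2.** *Suppose that $0<p_v<1$ for all $v$. For $M=M3$, both inequalities in (3) are strict unless $(C,\bar C)$ is a bipartition of $G$.*

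**Proof.** No edge lies inside $\bar C$. So if $(C,\bar C)$ is not a bipartition, some edge $uv$ lies inside $C$. The outcome $I=\{u,v\}$ has positive probability, and for it the three sets in (2) have sizes 0, 1 and 2. Since (2) holds for all other outcomes too, both inequalities between the expectations are strict. ∎

The example of section 5.3 of [4] can also be evaluated directly. There, $C$ is a clique of $\ell$ vertices, completely joined to an independent set $\bar C$ of $n-\ell$ vertices, and all probabilities equal $p$. If $I$ meets $\bar C$, then $T_{\bar C}=C\cap I$, so no vertex of $C\cap I$ is deleted. If $I$ is a nonempty subset of $C$, then $G[I]$ is a clique and M3 deletes exactly one of its vertices. Therefore

$$E(G_C^{M3})=\mathbb E\,|C\cap I|-\Pr[\emptyset\ne I\subseteq C]=\ell p-(1-p)^{n-\ell}\big(1-(1-p)^\ell\big),$$

which is expression (7) of [4].

### 5.3 On computing an optimal a priori solution

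The conclusions of [4] ask for the complexity of PVC(M3). Its NP-hardness can be shown without a formula for the functional.

**Proposition 3.** *PVC(M3) is NP-hard.*

**Proof.** Set all probabilities to 1. The functional is then $|C_V^{M3}|$, the size of a cover of $G$ contained in $C$. This is at least the minimum size of a cover, with equality when $C$ is itself a minimum cover. Applying the polynomial algorithm M3 to an optimal a priori solution therefore solves VC. ∎

## 6 Conclusions

The bounds of Murat and Paschos are the expected sizes of two sets. The set $T_{\bar C}$ consists of the vertices that every cover of $G[I]$ inside $C$ must keep. The set $T_V$ consists of the vertices of $C$ that meet an edge of $G[I]$. The bounds thus hold for any scanning order in M3, and even for the strategy that selects a smallest cover of $G[I]$ inside $C$. We have not addressed the complexity of evaluating $E(G_C^{M3})$ exactly in general graphs.
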